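# A Dichotomy for Total Conditional Products of Credal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dawid and Studený axiomatized the "conditional product", and constructed one for probability distributions and one for sets. We ask which conditional products exist on a family of credal sets (closed convex sets of distributions) that includes both kinds of object. We assume infinitely many finite-valued variables, a family closed under images, and a product defined for all compatible pairs. No factorization property is assumed. We show that there are only two possibilities. In the first, the family consists exactly of the belief functions, and the product is the random-set product. In the second, the family contains every credal set given by finitely many linear inequalities with integer coefficients, and on these sets the product consists of all joint distributions with the prescribed marginals. On the family of all credal sets, this last operation is the only total conditional product.

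**Key words:** Belief function, Conditional independence, Credal set, Frank's equation, Semi-graphoid, Unknown interaction.

## 1 MOTIVATION

A conditional product combines two objects that agree on their common variables. Dawid and Studený (1999) gave axioms for such an operation and derived the semi-graphoid properties from them. Their examples include distributions, with stochastic independence, and sets, with variation independence. They suggested combining the two, and remarked that a product need not be unique.

Both kinds of object are credal sets. A distribution is a one-point credal set, and a set is represented by all the distributions it supports. Many intermediate families are in use, with many competing concepts of independence (Couso, Moral and Walley 1999; Cozman 2012). The usual procedure is to choose a family and a concept, and then test the semi-graphoid properties. Here we treat both as unknowns. *Which families of credal sets carry a conditional product, and which products do they carry?*

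The axioms say nothing about multiplying probabilities. One might therefore expect a scale of products, each tolerating a different amount of correlation between "independent" variables. Under the assumptions of §2.1 there is no such scale: two independent events with known probabilities are either stochastically independent or may be coupled arbitrarily (Section 3). The first alternative forces the belief functions, with one particular product (Section 4). The second forces a large family of polytopes, on which conditional independence means that nothing is constrained except the two marginals (Section 5).

## 2 CONDITIONAL PRODUCTS OF CREDAL SETS

This Section fixes the setting, describes two products, and states the classification.

### 2.1 FRAMEWORKS AND AXIOMS

Let $\Delta(\Omega)$ be the simplex of distributions on a finite non-empty set $\Omega$. A *credal set* on $\Omega$ is a non-empty closed convex subset of $\Delta(\Omega)$. A *framework* is a class $\mathfrak F$ of credal sets with two properties:

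**F1** The image of a member of $\mathfrak F$ under any map between finite sets is in $\mathfrak F$.

**F2** $\mathfrak F$ contains every singleton $\{p\}$ and every simplex $\Delta(\Omega)$.

Throughout, $N$ is an **infinite** index set, and each $i\in N$ has a finite sample space $\mathbf X_i$ with at least two elements. An *object* $\phi$ with finite domain $d(\phi)=D\subseteq N$ is a member of $\mathfrak F$ on $\mathbf X_D=\prod_{i\in D}\mathbf X_i$. Its projection $\phi^E$ is the set of its marginals on $D\cap E$. Two objects are *compatible* if their projections on the intersection of their domains agree.

A *total conditional product* assigns an object $\phi\otimes\psi$ to every compatible pair, so that:

**T1** $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$.

**T2** $\phi\otimes\psi=\psi\otimes\phi$.

**T3** $\phi\otimes\phi^E=\phi$.

**T4** $(\phi\otimes\psi)^E=\phi\otimes\psi^E$ if $d(\phi)\subseteq E$.

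**T5** $\phi\otimes\psi=(\phi\otimes\psi^E)\otimes\psi$ if $d(\phi)\cap d(\psi)\subseteq E$.

These are the axioms of Dawid and Studený; their T6 is automatic for a total product. For disjoint $A,B,C$, write $A\perp\!\!\!\perp B\mid C\,[\phi]$ if $\phi^{A\cup B\cup C}=\phi^{A\cup C}\otimes\phi^{B\cup C}$. By their Observation 2.1, $\phi\otimes\psi$ has projections $\phi$ and $\psi$. By their Proposition 2.1, $\perp\!\!\!\perp$ is symmetric and satisfies
$$A\perp\!\!\!\perp (B\cup D)\mid C\iff A\perp\!\!\!\perp D\mid C\ \text{ and }\ A\perp\!\!\!\perp B\mid (C\cup D).\tag{1}$$

### 2.2 TWO PRODUCTS

#### 2.2.1 The Random-Set Product

A random non-empty subset $S$ of $\Omega$, with law $m$, determines the credal set $\sum_s m(s)\Delta(s)$. We call this a *belief function* with *focal set* $S$ (Dempster 1967; Shafer 1976). Its lower probabilities are the numbers $\Pr(S\subseteq E)$, which determine $m$. Its image under $f$ has focal set $f(S)$. Belief functions thus form a framework $\mathfrak B$.

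Given two compatible belief functions, couple their focal sets $S,T$ so that they have the same projection $W$ on the common variables and are conditionally independent given $W$. Let $S\bowtie T$ consist of the points whose two projections lie in $S$ and $T$. The *random-set product* is the belief function with focal set $S\bowtie T$. It is the composition operator of Jiroušek, Vejnarová and Daniel (2007), restricted to compatible pairs.

#### 2.2.2 The Fréchet Product

The *Fréchet product* $\phi\boxtimes\psi$ consists of all distributions whose two marginals lie in $\phi$ and $\psi$. For disjoint domains it expresses "unknown interaction" (Couso, Moral and Walley 1999).

A *cut* of a credal set is a non-empty intersection with a half-space $\sum_\omega a_\omega p(\omega)\le b$, where the $a_\omega$ are integers and $b$ is real. Let $\mathfrak P$ consist of the credal sets obtained from simplices by finitely many cuts. By Fourier–Motzkin elimination $\mathfrak P$ is a framework, and it is clearly closed under $\boxtimes$.

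**Observation 2.1** *The random-set product is a total conditional product on $\mathfrak B$. The Fréchet product is one on every framework closed under $\boxtimes$.*

**Proof:** T1–T3 are immediate. Let $d(\phi)=A\cup C$ and $d(\psi)=B\cup C\cup D$, with $A,B,C,D$ disjoint.

For random sets, $(S\bowtie T)^{A\cup C\cup D}=S\bowtie T^{C\cup D}$, and $S,T^{C\cup D}$ are conditionally independent given $W$. This is T4. Further, $S\bowtie T^{C\cup D}$ and $T$ are conditionally independent given their common projection $T^{C\cup D}$, and their join is $S\bowtie T$. This is T5.

For $\boxtimes$, a member of $\phi\boxtimes\psi^{C\cup D}$ agrees on $C\cup D$ with some member of $\psi$. The two distributions have a common extension, which gives T4. The two sides of T5 impose the same constraints. □

### 2.3 THE CLASSIFICATION

**Theorem 2.1** *In the setting of §2.1, let $\otimes$ be a total conditional product on a framework $\mathfrak F$. Exactly one of the following holds.*

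*(i) $\mathfrak F=\mathfrak B$, and $\otimes$ is the random-set product.*

*(ii) $\mathfrak F\supseteq\mathfrak P$, and $\otimes=\boxtimes$ on all compatible pairs from $\mathfrak P$.*

**Theorem 2.2** *If, in addition, $\mathfrak F$ is closed under cuts, then $\otimes=\boxtimes$ on all compatible pairs. In particular, $\boxtimes$ is the unique total conditional product on all credal sets, on all credal polytopes, and on $\mathfrak P$.*

The closest earlier result we know is that of Bloch and Fritz (2026), who characterize products and relative products of single probability measures by naturality. Flori and Fritz (2016) gave a functorial form of the axioms, related to Lemma 2.1 below. For belief functions, Ghirardato (1997) characterized the unconditional product using a Fubini property, and Jiroušek and Vejnarová (2011) studied the conditional independence associated with composition. In those works the class of objects is fixed in advance.

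For credal sets, failures of the semi-graphoid properties are known for particular concepts (Cozman and Walley 2005; Cozman 2012). Liell-Cock and Staton (2025) describe a related obstruction, which concerns the order of random and non-deterministic choices. That order also underlies our §5.2. The theorems above cover every total product, and assume neither factorization nor continuity.

### 2.4 INDEPENDENCE OF VARIABLES

From now on fix $\mathfrak F$ and a total conditional product on it. A *model* is a credal set $K\in\mathfrak F$ on some $\Omega$. A *variable* $X$ is a map from $\Omega$ to a finite set $\mathbf X$, and its *law set* is the image of $K$. The variable is *precise* if its law set is a singleton, and *vacuous* if it is $\Delta(\mathbf X)$. Events are identified with their indicators, and $\underline P(E)=\min_{P\in K}P(E)$. We write $[n]=\{1,\dots,n\}$, and $u_n$ for the uniform distribution on $n$ points.

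To define $X\perp\!\!\!\perp Y\mid Z$, code $\mathbf X,\mathbf Y,\mathbf Z$ injectively into $\mathbf X_A,\mathbf X_B,\mathbf X_C$ with $A,B,C$ disjoint, and require $A\perp\!\!\!\perp B\mid C$ for the resulting image of $K$. A constant $Z$ is omitted. The following is proved in Appendix A.

**Lemma 2.1** *This relation does not depend on the coding, and has these properties.*

**I1** *It is symmetric in $X$ and $Y$.*

**I2** *$X\perp\!\!\!\perp Y\mid Z$ implies $f(X,Z)\perp\!\!\!\perp Y\mid Z$ for every map $f$.*

**I3** *$X\perp\!\!\!\perp(Y,W)\mid Z$ iff $X\perp\!\!\!\perp W\mid Z$ and $X\perp\!\!\!\perp Y\mid(W,Z)$.*

**I4** *Let $K_1,K_2\in\mathfrak F$, on $\mathbf X\times\mathbf Z$ and $\mathbf Y\times\mathbf Z$, have the same marginal on $\mathbf Z$. Exactly one member of $\mathfrak F$ on $\mathbf X\times\mathbf Y\times\mathbf Z$ has marginals $K_1,K_2$ and satisfies $X\perp\!\!\!\perp Y\mid Z$.*

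We denote the member in I4 by $K_1\otimes K_2$. With identity codings it is the original product.

By I4 we can *adjoin* a new variable $Y$ to a model *over* an old variable $Z$. We may prescribe for $(Y,Z)$ any law set in $\mathfrak F$ with the correct $Z$-marginal, and every member of the old model extends to a member of the new one.

By I1 and I3,
$$X\perp\!\!\!\perp U\ \text{ and }\ (X,U)\perp\!\!\!\perp Y\iff X\perp\!\!\!\perp Y\ \text{ and }\ (X,Y)\perp\!\!\!\perp U.\tag{2}$$
So the unconditional product is associative and commutative. Several variables are called *independent* if their joint law set is the iterated product of their law sets. Functions of disjoint groups of them are then independent. The probabilistic notion will be called *stochastic* independence.

## 3 INDEPENDENT EVENTS

Here we determine products with a vacuous factor, and use them to find all possible products of two events.

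### 3.1 VACUOUS VARIABLES

**Observation 3.1** *Given a distribution on $[n]$, a set $\mathbf U$ with $|\mathbf U|\le n$, and $u\in\mathbf U$, some surjection $[n]\to\mathbf U$ takes the value $u$ with probability at least $1-|\mathbf U|/n$.*

**Proof:** Reserve the $|\mathbf U|-1$ least probable points for the other values. □

**Lemma 3.1** *$K\otimes\Delta(\mathbf U)=K\boxtimes\Delta(\mathbf U)$ for every $K\in\mathfrak F$.*

**Proof:** First let $K=\Delta(\mathbf X)$. Take independent vacuous variables $X',U'$ on $[n]$, a member $P$ of their model, and a point $(x,u)$. Choose surjections $f,g$ with
$$P\big(f(X')=x,\ g(U')=u\big)\ge1-(|\mathbf X|+|\mathbf U|)/n.$$
By I2 and I4, $(f(X'),g(U'))$ has law set $\Delta(\mathbf X)\otimes\Delta(\mathbf U)$. Being closed, this set contains every point mass. Being convex, it is the whole simplex.

Now let $X$ have an arbitrary law set $K$. Fix $p\in K$ and $h:\mathbf X\to\mathbf U$. Adjoin an independent vacuous $C'$ on $[n]$, and take a member $P$ under which $X$ has law $p$. Match the $|\mathbf X|$ least probable values of $C'$ with the points of $\mathbf X$. Let $C$ be the matched point when $C'$ takes such a value, and $C=X$ otherwise. Then $C$ is vacuous and $P(C\ne X)\le|\mathbf X|/n$.

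Adjoin a vacuous $U'$ on $[n]$ with $U'\perp\!\!\!\perp(X,C)$, and extend $P$. For each $c$ choose a surjection $g(\cdot,c):[n]\to\mathbf U$, so that $U=g(U',C)$ satisfies $P(U\ne h(C))\le|\mathbf U|/n$.

By the first case $(U',C)$ is vacuous. Hence $(U,C)$ is vacuous, and the first case gives $U\perp\!\!\!\perp C$. By I3 and I2, $U\perp\!\!\!\perp X\mid C$. Therefore $U\perp\!\!\!\perp(X,C)$, and $(X,U)$ has law set $K\otimes\Delta(\mathbf U)$.

Letting $n\to\infty$, this set contains the law under which $X\sim p$ and $U=h(X)$. Every distribution with $X$-marginal $p$ is a mixture of such laws. The opposite inclusion is trivial. □

Thus a vacuous variable that is independent of the other variables is *unconstrained*: it may have any conditional law given them. It follows that $\mathfrak F\supseteq\mathfrak B$. Indeed, $\sum_s m(s)\Delta(s)$ is the image of $\{m\}\boxtimes\Delta(\Omega)$ under a map sending $(s,u)$ to $u$ if $u\in s$, and to a fixed point of $s$ otherwise.

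### 3.2 THE LOWER PROBABILITY OF A CONJUNCTION

For independent precise events $E,F$ with probabilities $x,y$, put
$$L(x,y)=\underline P(E\cap F).$$

Let $Z$ be a variable with values $\pm1$. A *label* for $Z$ is a precise variable $S$ with values $-1,0,1$ and $P(S=j)=\underline P(Z=j)$ for $j=\pm1$. If $U$ is an independent vacuous sign, then $Z$ has the same law set as
$$\tilde Z=S+(1-|S|)U.\tag{3}$$

**Observation 3.2** *Let $Z\perp\!\!\!\perp Z'$ be signs, let $S\perp\!\!\!\perp S'$ be labels for them, and put $a=\underline P(Z=1)$, $a'=\underline P(Z'=1)$.*

*(a) $\underline P(Z=Z'=1)=L(a,a')$, and this is attained by a member with $P(Z=1)=a$.*

*(b) $\underline P(Z=Z')=\underline P(SS'=1)$.*

**Proof:** Take $S,U,S',U'$ independent. By I4, $(Z,Z')$ has the law set of $(\tilde Z,\tilde Z')$. By Lemma 3.1, $U$ and $U'$ are unconstrained. For (a), the minimizing choice is $U=U'=-1$. For (b), choose them so that $\tilde Z\ne\tilde Z'$ whenever $SS'=0$. □

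A *t-norm* is a commutative, associative, non-decreasing operation on $[0,1]$ with neutral element $1$. We use the following case of the theorem of Frank (1979); see also Klement, Mesiar and Pap (2000, Chapter 5).

*Let $L$ be a continuous t-norm with $L(x,x)<x$ for $0<x<1$, satisfying*
$$L(1-x,1-y)=1-x-y+L(x,y).\tag{4}$$
*Then $L(x,y)$ is $xy$, or $\max(0,x+y-1)$, or*
$$\log_\lambda\!\Big(1+\frac{(\lambda^x-1)(\lambda^y-1)}{\lambda-1}\Big)\quad\text{for some }\lambda>0,\ \lambda\ne1.\tag{5}$$

**Proposition 3.1** *Either $L(x,y)=xy$ for all $x,y$, or $L(x,y)=\max(0,x+y-1)$ for all $x,y$.*

**Proof:** We first check Frank's hypotheses. Commutativity and $L(x,1)=x$ are clear. Associativity follows by applying Observation 3.2(a) in two ways to three independent events. Equation (4) is inclusion–exclusion.

For $x\le x'$, take nested events of these probabilities determined by one precise variable, and an event $F$ independent of that variable. This gives $0\le L(x',y)-L(x,y)\le x'-x$, so $L$ is non-decreasing and continuous.

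For $0<x<1$, take two essentially different events of probability $x$ determined by one precise variable, and $F$ of probability $x$ independent of that variable. If $L(x,x)=x$, then $F$ would equal both events almost surely, which is impossible.

It remains to exclude (5). Put $x=L(\frac12,\frac12)\le\frac12$. Let $Z$ be a fair sign, and $S$ an independent precise variable with probabilities $x,1-2x,x$ on $-1,0,1$. We compute $\underline P(ZS=1)$ in two ways.

*First computation.* Take independent fair signs $Z,Z',T$ and a further independent vacuous sign $U$. Let $Z''=Z'$ if $T=1$, and $Z''=U$ otherwise. Then $Z''\perp\!\!\!\perp Z$ and $\underline P(Z''=j)=x$ for $j=\pm1$, so $S$ is a label for $Z''$. Since $Z,Z'$ are fair, every member has $P(Z=Z'=1)=P(Z=Z'=-1)$, and so $\underline P(Z=Z')=2x$. As $U$ is unconstrained, Observation 3.2 gives
$$\underline P(ZS=1)=\underline P(Z=Z'')=\underline P(Z=Z',\,T=1)=L(2x,\tfrac12).\tag{6}$$

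*Second computation.* By continuity choose $s$ with $L(1-x,s)=x$. Take precise events $E,F$ with probabilities $1-x$ and $s$, and a vacuous $V$ on $\{-1,0,1\}$, with $E,F,Z,V$ independent. Let $Y_0$ equal $1$ on $E\cap F$, $0$ on $E\setminus F$, and $-1$ outside $E$.

The law set of $Y_0$ has a stochastically least member, namely the law of $S$. Hence $Y=\max(Y_0,V)$ has the same law set as $\tilde Y=\max(S,\tilde V)$, where $\tilde V$ is vacuous on $\{-1,0,1\}$ and $S,Z,\tilde V$ are independent. By I4, $(Y,Z)$ and $(\tilde Y,Z)$ have the same law set.

Apply Observation 3.2(a) to $E\cap\{Z=1\}$ and $F$, and take $V=-1$. We obtain a member with
$$P(Y\ge0,Z=1)=L(1-x,\tfrac12),$$
$$P(Y=1,Z=1)=L\big(L(1-x,\tfrac12),s\big)=L(x,\tfrac12).$$
Since $S\le\tilde Y$, some law of $(S,Z)$ satisfies
$$P(S\ge0,Z=1)\le L(1-x,\tfrac12),\qquad P(S=Z=1)\le L(x,\tfrac12).$$
By (4), the first inequality says $P(S=Z=-1)\le L(x,\frac12)$. Both $P(S=Z=1)$ and $P(S=Z=-1)$ are always at least $L(x,\frac12)$. Thus
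$$\underline P(ZS=1)=2L(x,\tfrac12).\tag{7}$$

Under (5) we would have $x>0$ and $L(t,\frac12)=\log_\lambda(1-c+c\lambda^t)$ with $0<c<1$. This function vanishes at $0$ and is strictly convex or strictly concave. So $L(2x,\frac12)\ne2L(x,\frac12)$, contrary to (6) and (7). □

## 4 BELIEF-FUNCTION FRAMEWORK

Throughout this Section $L(x,y)=xy$. Independent precise variables with laws $p,q$ then give each cell probability at least $p(x)q(y)$, and hence exactly that. So they are jointly precise and stochastically independent.

### 4.1 THE OBJECTS

The first step uses the idea of the one-time pad.

**Lemma 4.1** *In any model, any finite collection of precise variables is jointly precise.*

**Proof:** Let $\sigma$ be a fair sign and $\tau$ a precise sign. Adjoin a fair sign $\rho\perp\!\!\!\perp(\sigma,\tau)$. The pairs $(\rho\sigma,\sigma)$ and $(\rho,\sigma)$ have the same law set, so $\rho\sigma\perp\!\!\!\perp\sigma$. By I3 and I2, $\rho\sigma\perp\!\!\!\perp\tau\mid\sigma$. Hence $\rho\sigma\perp\!\!\!\perp\tau$, and $\rho\sigma\tau$ has mean zero under every member.

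On the other hand, $\rho$ is independent of $Z=\sigma\tau$. Represent $Z$ by (3), with $S,U,\rho$ independent, and take $U=\rho$. Then $\rho\tilde Z$ has mean $P(S=0)$. So $P(S=0)=0$, which means that $\sigma\tau$ is precise. Therefore $(\sigma,\tau)$ is precise.

Now let $E$ be any precise event. Adjoin over $E$ a uniform variable $R$ on $[2n]$, jointly precise with $E$, such that $\{R\le k\}\subseteq E\subseteq\{R\le k+1\}$ for some $k$. Every function of $R$ is a linear combination of a constant and fair signs. So $P(R\le k,\tau=1)$ is constant over the model, and $P(E,\tau=1)$ varies by at most $1/(2n)$. As $n$ is arbitrary, any two precise events are jointly precise. Apply this cell by cell, and use induction on the number of variables. □

**Lemma 4.2** *For any variable $X$, one can adjoin a precise random set $\Gamma\subseteq\mathbf X$ such that $X\in\Gamma$ almost surely under every member, and $P(\Gamma\subseteq E)=\underline P(X\in E)$ for all $E\subseteq\mathbf X$.*

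**Proof:** For each $E$, let $Z_E$ be $1$ if $X\in E$ and $-1$ otherwise. Adjoin a label $S_E$ over $Z_E$, giving the pair the law set of $(S,\tilde Z)$ in (3). Put $\Gamma=\bigcap\{E:S_E=1\}$. It contains $X$ almost surely, and is precise by Lemma 4.1. For every member $P$,
$$\underline P(X\in E)=P(S_E=1)\le P(\Gamma\subseteq E)\le P(X\in E).$$
Minimize over $P$. □

**Proposition 4.1** *If $L(x,y)=xy$, then $\mathfrak F=\mathfrak B$.*

**Proof:** Let $X$ have law set $K$. Adjoin $\Gamma$ as in Lemma 4.2, and let $m$ be its law. Then $K\subseteq\sum_s m(s)\Delta(s)$.

Apply Lemma 4.2 again, to the variable $(\Gamma,X)$, obtaining a random set $\Gamma'$. We have $P(\Gamma'\subseteq\{s\}\times s)=m(s)$, and these numbers sum to one. Since $(\Gamma,X)\in\Gamma'$, it follows that $\Gamma'=\{\Gamma\}\times\Gamma''$ with $\Gamma''\subseteq\Gamma$. Moreover,
$$P(\Gamma''\subseteq E)=\underline P(X\in E)=P(\Gamma\subseteq E)$$
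for every $E$. Hence $\Gamma''=\Gamma$ almost surely.

Let $h$ select a point $h(s)$ from each non-empty $s$. Since $\Gamma'$ contains $(\Gamma,h(\Gamma))$, we get $\underline P(X\ne h(\Gamma))=0$. So $K$ contains the law of $h(\Gamma)$. The convex hull of these laws is $\sum_s m(s)\Delta(s)$. Thus $\mathfrak F\subseteq\mathfrak B$, and §3.1 gives the converse. □

### 4.2 THE PRODUCT

**Proposition 4.2** *Every total conditional product on $\mathfrak B$ is the random-set product.*

**Proof:** Let $K_1,K_2$ be as in I4, and let $R$ be the focal set of $K_1\otimes K_2$. Write $S,T,W$ for its projections on $\mathbf X\times\mathbf Z$, $\mathbf Y\times\mathbf Z$ and $\mathbf Z$.

We find the law of $(S,T)$ by the familiar device of taking many copies. Replace $K_2$ by the belief function on $\mathbf Y^n\times\mathbf Z$ with focal set $T_1\bowtie\dots\bowtie T_n$, where the $T_i$ are conditionally independent copies of $T$ given $W$. In its product with $K_1$, each pair of projections $(S,T_i)$ has the law of $(S,T)$, by I2 and I4. Let $s,t$ have a common projection $w$ of positive probability. The law of large numbers gives
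$$\Pr(S=s,T=t)=\mathbb E\Big[1_{S=s}\,\frac1n\sum_i1_{T_i=t}\Big]\longrightarrow\Pr(S=s)\Pr(T=t\mid W=w).$$
So $S$ and $T$ are conditionally independent given $W$.

Always $R\subseteq S\bowtie T$. To prove equality, fix $s,t$ with $\Pr(S=s,T=t)>0$, and fix $(x,y,z)\in s\bowtie t$. For large $n$, let $K_1'$ have focal set $\{S\}\times[n]\times W$. Then $K_1$ is its image under
$$(s',i,z')\mapsto(f_{s',z'}(i),z'),$$
provided that each $f_{s',z'}$ maps $[n]$ onto the section of $s'$ at $z'$ whenever that section is non-empty. Define $K_2'$ and maps $g_{t',z'}$ likewise.

Let $R'$ be the focal set of $K_1'\otimes K_2'$. For every choice of the maps, the image of $R'$ has the law of $R$, and its projections are the sets $S,T$ recorded in the coordinates of $R'$. On the event $\{S=s,T=t\}$, select by a fixed rule a point $(s,I,t,J,z)$ of $R'$. Observation 3.1 provides surjections for which $f_{s,z}(I)=x$ and $g_{t,z}(J)=y$ with conditional probability at least $1-(|\mathbf X|+|\mathbf Y|)/n$. Letting $n\to\infty$ gives $\Pr((x,y,z)\in R\mid S=s,T=t)=1$. □

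## 5 FRAMEWORKS WITH LINEAR CONSTRAINTS

We now treat the other alternative of Proposition 3.1. We first show that it forces $\mathfrak F\supseteq\mathfrak P$, and then determine the product from this inclusion.

### 5.1 THE OBJECTS

In this subsection $L(x,y)=\max(0,x+y-1)$. For independent precise events, $P(E\cap F)$ then ranges from $\max(0,x+y-1)$ to $x-L(x,1-y)=\min(x,y)$. So all couplings occur.

**Lemma 5.1** *If $K\in\mathfrak F$ and $k\ge1$, then $\{p\times u_k:p\in K\}\in\mathfrak F$.*

**Proof:** Let $X$ have law set $K$. After appending an unconstrained bit to $X$, we may suppose that each $P(X=x)$ ranges over an interval $[0,b_x]$.

Let $G_k(b)$ consist of the distributions on $\{0,1,\dots,k\}$ that give the points $1,\dots,k$ equal probabilities, with total at most $b$. Suppose that $G_k(b_x)\in\mathfrak F$ for all $x$. Over each event $\{X=x\}$, adjoin a variable $Y_x$ with law set $G_k(b_x)$ and $\{Y_x\ne0\}=\{X=x\}$. Put $Y=Y_X$. Under every member,
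$$P(X=x,Y=j)=P(Y_x=j)=P(X=x)/k\qquad(j\in[k]),$$
so $(X,Y)$ has the required law set.

For independent precise events $E,F$ of probability $b/2$, the equal numbers $P(E\setminus F)$ and $P(F\setminus E)$ range over $[0,b/2]$. Hence $G_2(b)\in\mathfrak F$ for all $b\le1$. This proves the lemma for $k=2$, and by iteration for powers of two.

For general $k$, choose $m$ with $k\le2^m<2k$, and let $b\le\frac12$. Since $\mathfrak F\supseteq\mathfrak B$, there is an event $H$ whose probability ranges over $[0,b2^m/k]$. By the case already proved, we can add a uniform $Y$ on $[2^m]$ that is stochastically independent of $H$ under every member. The variable equal to $Y$ on $H\cap\{Y\le k\}$, and to $0$ elsewhere, has law set $G_k(b)$. Finally, the case $k=2$ lets us append a fair bit to $X$, after which all $b_x\le\frac12$. □

**Proposition 5.1** *If $L(x,y)=\max(0,x+y-1)$, then $\mathfrak F\supseteq\mathfrak P$.*

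**Proof:** Let $K=\{p\in\Delta(\mathbf X):Ap\le b\}$, with $A$ an integer matrix, have vertices $v_1,\dots,v_m$. The conditions $v_i\in\Delta(\mathbf X)$ and $Av_i\le b$ define a rational polyhedron of tuples $(b,v_1,\dots,v_m)$. Our tuple is therefore a convex combination, with real weights $r_j$, of finitely many rational tuples $(b^j,v^j_1,\dots,v^j_m)$ of that polyhedron. Then
$$K=\sum_jr_j\operatorname{conv}\{v_1^j,\dots,v_m^j\},\tag{8}$$
because the right side is convex, contains each $v_i$, and satisfies $Ap\le b$.

Take a precise $R$ with law $(r_j)$ and an unconstrained $W$ on $[m]$. Let $k$ be a common denominator of the entries of all $v_i^j$. By Lemma 5.1, add a uniform $Y$ on $[k]$ that is stochastically independent of $(R,W)$ under every member. Choose maps $h(j,i,\cdot)$ carrying $u_k$ to $v_i^j$. The law set of $h(R,W,Y)$ is (8). □

### 5.2 THE PRODUCT OF TWO DISTRIBUTIONS

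**Proposition 5.2** *If $\mathfrak F\supseteq\mathfrak P$, the unconditional product $\{p\}\otimes\{q\}$ contains every coupling of $p$ and $q$.*

**Proof:** We first show that $\{u_k\}\otimes\{u_k\}$ contains the diagonal coupling. Let $n$ be a multiple of $k$. Give $(W,X)$ and $(V,Y)$ the law sets
$$\{w\times u_n:w\in\Delta(\mathbb Z_k^{[n]})\},\qquad\{v\times u_k:v\in\Delta([n])\},$$
where $Y$ takes values in $\mathbb Z_k$. Both sets lie in $\mathfrak P$. Take $(W,X)\perp\!\!\!\perp(V,Y)$ and put $U=W(X)$.

The law set of $(X,U)$ consists of all distributions with $X$ uniform. So $U$ is vacuous, and $U\perp\!\!\!\perp X$ by Lemma 3.1. By (2), $U\perp\!\!\!\perp(X,V,Y)$. Also $V$ is vacuous and $V\perp\!\!\!\perp X$. Two applications of Lemma 3.1 now give a member $P$ under which
$$V=X\quad\text{and}\quad W(X)=Y\quad\text{almost surely}.\tag{9}$$

For $t\in\mathbb Z_k^{[n]}$, let $\bar t$ be a nearest vector, in Hamming distance, that takes each value exactly $n/k$ times. If $t$ takes the value $g$ exactly $n_g$ times, the fraction of coordinates changed is
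$$\delta(t)=\tfrac12\sum_g|n_g/n-1/k|.$$
For uniformly random $t$, each $n_g/n$ has variance at most $1/(kn)$. So $\delta(t)$ has mean at most $\frac12\sqrt{k/n}$.

For $s\in\mathbb Z_k^{[n]}$ define
$$A_s=\overline{(W+s)}(X),\qquad B_s=Y+s(V).$$
Both variables are uniform under every member, and $A_s\perp\!\!\!\perp B_s$. By (9), $B_s=(W+s)(X)$ under $P$. Since $X$ is uniform and stochastically independent of $W$,
$$P(A_s\ne B_s)=\mathbb E_P\,\delta(W+s).$$
The member $P$ does not depend on $s$. Averaging over $s$, we find one for which this probability is at most $\frac12\sqrt{k/n}$. As $n\to\infty$, closedness gives the diagonal coupling.

Now let $\pi$ be any coupling of $p$ and $q$. Choose $k$ and a pair of maps $(f,g)$ carrying $u_k$ to within $\varepsilon$ of $\pi$ in total variation. There are precise pairs $(A,X')$ and $(B,Y')$ with $A,B$ uniform, $X'\sim p$, $Y'\sim q$, and
$$P(X'\ne f(A))\le\varepsilon,\qquad P(Y'\ne g(B))\le\varepsilon.$$
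Their product has a member with $A=B$. Under it the law of $(X',Y')$, which lies in $\{p\}\otimes\{q\}$, is within $3\varepsilon$ of $\pi$. Let $\varepsilon\to0$. □

### 5.3 GENERAL CASE

For a distribution $p$ on $\mathbf X\times\mathbf Z$, let $p^\circ$ be the law set of a triple $T=(X^*,Z^*,F)$ in which $(X^*,Z^*)\sim p$ and $F$ is an unconstrained bit. The next lemma attaches such a triple to a credal set, so that $Z=Z^*$ and $F=1$ together force $X=X^*$.

**Lemma 5.2** *Let $K$ be a credal set on $\mathbf X\times\mathbf Z$ with $Z$-marginal $M$, and let $p$ lie in the relative interior of $K$. For an integer $c$, let $J$ consist of the laws $P$ of $(X,Z,T)$ whose $(X,Z)$-marginal is in $K$, whose $T$-marginal is in $p^\circ$, and which satisfy*
$$P(X\ne X^*)\le c\,\big[P(Z\ne Z^*)+P(F=0)\big].\tag{10}$$
*If $c$ is large enough, $J$ has marginal $K$ on $(X,Z)$ and marginal $M\boxtimes p^\circ$ on $(Z,T)$.*

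**Proof:** For $c\ge1$, taking $F=0$ shows that the first marginal is $K$.

Write $\|\cdot\|$ for total variation distance, and $m$ for the $Z$-marginal of $p$. We claim that, for some $c_0$, each $m'\in M$ is the marginal of some $p'\in K$ with $\|p'-p\|\le c_0\|m'-m\|$. Marginalization between the affine hulls of $K$ and $M$ has an affine right inverse sending $m$ to $p$. As $p$ is a relative interior point, this inverse supplies $p'$ when $m'$ is near $m$. For other $m'$, any preimage will do after enlarging $c_0$.

Take $Q\in M\boxtimes p^\circ$. Let $m'$ be its $Z$-marginal, let $p''$ be its law of $(X^*,Z)$, and put $\eta=Q(Z\ne Z^*)$. Then $\|m'-m\|\le\eta$ and $\|p''-p\|\le\eta$. With $p'$ as above,
$$\|p'-p''\|\le(c_0+1)\eta.$$
Since $p'$ and $p''$ have the same $Z$-marginal, we can couple their conditional laws maximally for each value of $Z$. This extends $Q$ by a variable $X$ with $(X,Z)\sim p'$ and $P(X\ne X^*)=\|p'-p''\|$. Thus any $c\ge c_0+1$ suffices. □

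**Proposition 5.3** *Suppose $\mathfrak F\supseteq\mathfrak P$, and let $K_1,K_2$ be as in I4. If both lie in $\mathfrak P$, or if $\mathfrak F$ is closed under cuts, then $K_1\otimes K_2=K_1\boxtimes K_2$.*

**Proof:** Let $M$ be the common marginal. By closedness, it suffices to show that $K_1\otimes K_2$ contains each relative interior point $P_0$ of $K_1\boxtimes K_2$. Linear maps carry relative interiors onto relative interiors (Rockafellar 1970, Theorem 6.6). So the marginals $p,q$ of $P_0$ are relative interior points of $K_1,K_2$.

Lemma 5.2 gives law sets $J_1$ for $(X,Z,T)$ and $J_2$ for $(Y,Z,T')$, where $T'=(Y^*,Z^{**},F')$. If $K_i\in\mathfrak P$, then $J_i\in\mathfrak P$. Under the other hypothesis, $J_i$ is obtained by finitely many cuts from the product of $K_i$ with a simplex, by Lemma 3.1. In either case $J_i\in\mathfrak F$. Form the model in which $(X,T)\perp\!\!\!\perp(Y,T')\mid Z$.

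We claim that the law set of $(T,Z,T')$ consists of all distributions with marginals in $p^\circ$, $M$ and $q^\circ$. Granting this, there is a member with
$$(X^*,Y^*,Z)\sim P_0,\qquad Z^*=Z^{**}=Z,\qquad F=F'=1.$$
By (10), it has $X=X^*$ and $Y=Y^*$. Since $X\perp\!\!\!\perp Y\mid Z$, we obtain $P_0\in K_1\otimes K_2$.

First prove the claim when $\mathbf Z$ is a single point. Then $T\perp\!\!\!\perp T'$, and each of $p^\circ,q^\circ$ is the product of a singleton and a simplex. Regroup the four factors using (2), and apply Proposition 5.2 and Lemma 3.1. This gives the claim, and hence the proposition, for unconditional products.

For general $Z$, the pair $(Z,T)$ has law set $M\boxtimes p^\circ$. By the unconditional case, $T\perp\!\!\!\perp Z$. Together with $T\perp\!\!\!\perp T'\mid Z$, this gives $T\perp\!\!\!\perp(Z,T')$. The unconditional case, applied to $p^\circ$ and $M\boxtimes q^\circ$, now yields the claim. Both applications are legitimate, since the sets involved lie in $\mathfrak F$, and in $\mathfrak P$ when $K_1,K_2$ do. □

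**Proof of Theorem 2.1:** Proposition 3.1 leaves two cases. If $L(x,y)=xy$, Propositions 4.1 and 4.2 give (i). Otherwise Propositions 5.1 and 5.3 give (ii). The alternatives exclude each other, since they give different products of two fair coins. □

**Proof of Theorem 2.2:** A framework closed under cuts contains $\mathfrak P$, so Proposition 5.3 applies. The three named frameworks are closed under cuts and under $\boxtimes$, and existence follows from Observation 2.1. □

We record three consequences, all in the setting of §2.1.

**Consequence 5.1** *Exactly two frameworks contained in $\mathfrak P$ admit a total conditional product, namely $\mathfrak B$ and $\mathfrak P$. Each admits exactly one.*

**Consequence 5.2** *No total conditional product on all credal sets, or on all credal polytopes, returns a single distribution when applied to two fair coins.*

In particular, the composition of Vejnarová (2013), based on a strong conditional independence of Moral and Cano (2002), cannot be modified to obey T1–T5 while retaining its values on precise distributions.

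**Consequence 5.3** *Suppose that every member of a framework consists of all the distributions dominating its lower probabilities of events. If the framework admits a total conditional product, it is $\mathfrak B$.*

**Proof:** The segment $\{(1-2t,t,t):0\le t\le\frac12\}$ lies in $\mathfrak P$. It omits $(\frac12,\frac12,0)$, which dominates its lower probabilities. So alternative (ii) is excluded. □

## 6 CONCLUSION

Once distributions and sets are placed in a common convex framework, the axioms for a total conditional product leave little freedom. If independence of precise variables is to mean stochastic independence, the objects must be the belief functions. If linear constraints may be imposed freely, independence can only mean unknown interaction.

Convexity matters. Arbitrary non-empty sets of distributions carry both the Fréchet product and the member-by-member Markov combination of Dawid and Lauritzen (1993). Some supply of variables is also needed, since for $|N|=2$ the axioms permit any choice of joint credal set with the given marginals.

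Our arguments leave the following questions open.

1. In alternative (ii), must the product be $\boxtimes$ on members outside $\mathfrak P$? We have proved this only for frameworks closed under cuts.
2. What further products appear if F2 is weakened so that vacuous variables need not be available?
3. For finite $N$ and fixed sample spaces, how far can the product of two objects with small domains lie from the two products found here?

## A PROOF OF LEMMA 2.1

Index sets named together below are pairwise disjoint, and juxtaposition denotes union. Say that $A'$ is a *function of* $E$ in an object $\tau$ if, for one map $h$, every member of $\tau$ has $x_{A'}=h(x_E)$ almost surely. In that case
$$A'\perp\!\!\!\perp B\mid E\,[\tau].\tag{11}$$
Indeed, both $\tau^{A'BE}$ and $\tau^{A'E}\otimes\tau^{BE}$ have projection $\tau^{A'E}$, so both satisfy $x_{A'}=h(x_E)$. Each is then determined by its projection on $BE$, and these projections agree.

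Suppose that $A\perp\!\!\!\perp B\mid C$ and that $A'$ is a function of $AC$. By (11), $A'\perp\!\!\!\perp B\mid AC$. By (1),
$$AA'\perp\!\!\!\perp B\mid C,\qquad\text{and hence}\qquad A'\perp\!\!\!\perp B\mid C.\tag{12}$$

Suppose next that $A\perp\!\!\!\perp B\mid C$ and that $C,C'$ are functions of each other. By (12), $AC'\perp\!\!\!\perp B\mid C$, so $A\perp\!\!\!\perp B\mid CC'$. By (11), $C\perp\!\!\!\perp B\mid C'$. By (1), $AC\perp\!\!\!\perp B\mid C'$, and hence
$$A\perp\!\!\!\perp B\mid C'.\tag{13}$$

Two codings that use disjoint sets of indices can be realized in a single object, in which corresponding blocks are functions of each other. By (12), (13) and symmetry, they define the same relation. Since $N$ is infinite, any two codings can be compared with a third that is disjoint from both.

Now I1 is symmetry, and I2 is (12). Property I3 is (1), with pairs of variables coded by unions of blocks.

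For I4, code $K_1$ and $K_2$ and take their product. Its marginals are supported on the images of the codings, so the product is too. Decoding gives a member of $\mathfrak F$, by F1, with the required properties. Any other such member has the same coded image, by the definition of $\perp\!\!\!\perp$, and is therefore the same. □
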